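# Beyond the Observed State: Identifiability of Hidden Diffusions from Scalar Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results for population snapshots usually assume that the measured variables form an autonomous Markov state. We remove this assumption. A diffusion with general drift and state-dependent noise evolves on a closed manifold, and only the one-time distributions of a single scalar sensor are recorded. The manifold, its dimension, the coefficients, the initial law and the sensor are all unknown, and no individual is measured twice. We prove that, for a generic smooth system, these distributions determine all of the unknowns up to a change of hidden coordinates. Uniqueness holds among all systems, of any dimension, that are minimal in the sense of realization theory. In particular, the data determine the circulation, the entropy production and the law of trajectories. Genericity can be placed on the sensor, as in Takens' theorem, or on the dynamics, with the sensor a fixed function of one coordinate. The result uses infinitely many observation times and gives no rate.

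## 1 Introduction

A snapshot experiment rarely measures every variable that drives a system. Suppose the full state moves on a closed $m$-dimensional manifold $M$ and obeys, in local coordinates,

$$dZ_t=b(Z_t)\,dt+\sqrt{2D(Z_t)}\,dW_t,\qquad Z_0\sim\rho_0. \tag{1}$$

A sensor $y:M\to\mathbb R$ is read once per individual, so the data are the histograms

$$\mu_t=\operatorname{Law}\big(y(Z_t)\big),\qquad t>0. \tag{2}$$

None of $M,m,b,D,\rho_0,y$ is known.

Even when the whole state is observed, circulation is ambiguous from a single marginal (Weinreb et al., 2018). Nguyen and Malysheva (2026) show how autonomy reduces this ambiguity, because one field must explain several marginals. They also stress that autonomy is a hypothesis about the measured representation. An omitted variable generally makes the observed process non-Markov and its effective drift time-dependent. We ask whether the omitted variables can themselves be recovered.

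Two facts suggest that they cannot. The data (2) depend on two real variables, while the unknown coefficients depend on $m$. Also, the same data are produced by a time-dependent scalar diffusion (Gyöngy, 1986). Takens (1981) reconstructs a hidden state from delayed readings along one trajectory, but a destructive measurement supplies no delays. Nevertheless, the hidden system is generically determined.

1. **Minimal explanations** (§2). A model can always be enlarged by modes that never appear in the data. Models without such modes are called minimal, and we characterize them spectrally (Prop. 2).

2. **Identifiability from one scalar** (§3). In every dimension, a generic smooth system is the only minimal explanation of its histograms (Thm. 5). We first prove this under two explicit conditions on the sensor (Thm. 9) and then pass to generic smooth systems.

3. **Samples and finite designs** (§4). One reading per individual suffices for consistent estimation over compact classes of minimal systems (Cor. 11). We also give an obstruction for finitely many observation times (Prop. 12).

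**Positioning.** The closest result is that of Yu and Li (2026). They prove that the full-state marginal path on $\mathbb R^m$ determines drift and diffusion for a residual set of initial densities. Earlier results cover gradient drifts (Lavenant et al., 2024; Guan et al., 2026), linear systems (Guan et al., 2024) and several prepared populations (Botvinick-Greenhouse and Yang, 2026). All of these observe the whole state on a known space. Here the data are one scalar projection of the marginal path, and the state space is part of the conclusion. App. B discusses further work and the origin of our tools.

## 2 What can be identified from a scalar flow

A **system** $(M,L,\rho_0,y)$ consists of:

- a closed connected smooth manifold $M$ of positive dimension;
- a generator $L=\Delta_g+F$, with a Riemannian metric $g$ and a vector field $F$ of class $C^{3,1}$;
- a Borel probability measure $\rho_0$;
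- a Lipschitz sensor $y:M\to\mathbb R$.

Every smooth nondegenerate equation (1) has this form, with $g=D^{-1}$. Write $P_t=e^{tL}$, $A=L^*$ and $\rho_t=P_t^*\rho_0$. Densities and the bilinear pairing $\langle\cdot,\cdot\rangle$ refer to Riemannian volume. Let $Yu=y_\#u$ be the pushforward of a signed measure. The **observed flow** is $\mu_t=Y\rho_t$. It is analytic in $t>0$, so it is determined by any set of times with an accumulation point in $(0,\infty)$.

Use primes for a second system. A continuous map $\pi:M'\to M$ is a **factor map** if

$$P_t'(f\circ\pi)=(P_tf)\circ\pi\ \ \text{for all } f\in C(M),\ t>0,\qquad \pi_\#\rho_0'=\rho_0,\qquad y'=y\circ\pi .$$

Two systems are **conjugate** if some factor map is a bijective isometry. Conjugate systems differ only in their hidden coordinates, so no observation can separate them.

**Definition 1 (Minimality).** A system is *reachable* if $\{\rho_t:t>0\}$ spans a dense subspace of $L^1(M)$. It is *observable* if no nonzero signed measure $\nu$ has $YP_t^*\nu=0$ for all $t>0$. It is *minimal* if both hold.

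These are the conditions of Kalman (1963), applied to the Fokker–Planck equation. Reachability says that the initial law excites every mode. Observability says that distinct initial laws give distinct observed flows. Let $E_\lambda$ be the generalized eigenspace of $A$ at $\lambda\in\mathbb C$.

**Proposition 2 (Spectral criterion).** *An observed flow determines integers $n_\lambda$ such that every system producing it has $\dim E_\lambda\ge n_\lambda$. The system is minimal if and only if equality holds for all $\lambda$. If a minimal system of dimension $m$ produces the flow, no system of smaller dimension does.*

Below, spaces of smooth objects carry the $C^\infty$ topology, and a smooth initial law means a smooth positive density. A *residual* set contains a countable intersection of dense open sets.

**Proposition 3 (Generic reachability).** *For every smooth metric $g$, a residual set of smooth pairs $(F,\rho_0)$ is reachable.*

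Some minimality condition on competing explanations is unavoidable.

**Example 4 (An invisible phase).** Let $X$ be a smooth vector field on $M$. For small $\epsilon$, the operator

$$L'f=Lf+\partial_\vartheta^2f+\epsilon\,\partial_\vartheta(\sin\vartheta\,Xf)$$

generates a nondegenerate diffusion on $M\times\mathbb T$. Since $\int L'f\,d\vartheta=L\int f\,d\vartheta$, the initial law $\rho_0\otimes\mathrm{Unif}$ evolves to $\rho_t\otimes\mathrm{Unif}$. The phase $\vartheta$ modulates the drift of the original variables and changes none of their histograms.

## 3 Identifiability from one scalar sensor

### 3.1 The generic system is determined

Call a system **determined** if it is minimal and every minimal system with the same observed flow is conjugate to it. The competing system may live on any manifold and need not be smooth or generic.

**Theorem 5 (Reconstruction from scalar snapshots).** *Let $M$ be a closed connected manifold of any dimension $m\ge1$.*

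*(a) Fix a nonconstant Morse–Bott function $y$. For a residual set of smooth triples $(g,F,\rho_0)$, the system is determined.*

*(b) Fix smooth $g,F$ and any initial law for which the dynamics are reachable. For a residual set of $y\in C^\infty(M)$, the system is determined.*

A function is Morse–Bott if its critical set is a finite disjoint union of closed submanifolds and its Hessian is nondegenerate in their normal directions. This includes $\cos x_1$ on $\mathbb T^m$. By Prop. 3, part (b) covers generic drifts and initial densities with constant isotropic noise on the torus.

**Corollary 6 (One coordinate suffices).** *For a generic smooth diffusion and initial density on $\mathbb T^m$, the histograms of $\cos Z_t^1$ determine the system up to conjugacy among minimal systems. In particular, they determine $m$, the law of the process $(\cos Z_t^1)_{t\ge0}$, the stationary circulation $h=F-\nabla\log\rho_\infty$ up to hidden coordinates, and the entropy production $\int|h|^2\rho_\infty$.*

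Here $\rho_\infty$ is the invariant density. The corollary follows from Thm. 5(a), since conjugacy preserves each listed object.

### 3.2 Sensors that force rigidity

Fix a smooth metric $g$. We use one analytic and one geometric property of a sensor.

**Definition 7.** A sensor $y\in C^1(M)$ is *resolving* if there are $C,\beta,\delta_0>0$ and an integer $R$ such that

$$|u(x)|\le C\delta^{-\beta}\,|Yu|\big([y(x)-\delta,\,y(x)+\delta]\big)+C\delta\,\|u\|_{C^R} \tag{3}$$

for all $u\in C^\infty(M)$, $x\in M$ and $0<\delta\le\delta_0$. Here $|Yu|$ is the total variation measure.

It is *asymmetric* if either $y$ or $|\nabla y|$ has a unique maximizer $x_0$, and there are nonzero vectors $v_1,v_2,\ldots\in T_{x_0}M$, shorter than the injectivity radius of $M$, such that:

- $z_i=\exp_{x_0}v_i$ is the unique maximizer of $y$ on the sphere of radius $|v_i|$ about $x_0$, and $\nabla y(z_i)\neq0$;
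- no nonzero homogeneous polynomial vanishes at every $v_i$.

Inequality (3) says that a histogram determines a smooth density on $M$, with Hölder stability. Sensors of finite smoothness can have this property. We build them by adding tiny bumps at many locations, each affecting its own narrow range of readings.

**Proposition 8 (Such sensors are dense).** *Let $y_0$ be a nonconstant Morse–Bott function. Suppose that $y_0$ or $|\nabla y_0|^2$ has a unique maximizer, which is nondegenerate. For every $\ell\ge6$ there are resolving, asymmetric sensors $y\in C^\ell(M)$ arbitrarily $C^\ell$-close to $y_0$. In the case of $|\nabla y_0|^2$, one can also arrange $y\circ\Phi=y_0$ for a $C^\ell$ diffeomorphism $\Phi$ arbitrarily close to the identity.*

**Theorem 9 (Rigidity).** *Consider a reachable system with smooth $g,F$ and a resolving, asymmetric sensor. Every reachable system with the same observed flow admits a factor map onto it. Moreover, the given system is determined.*

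The proof has three steps (App. E). First, (3) yields a continuous operator $Q$ with $QL=L'Q$, whose kernel connects only points with equal readings. Second, $Q$ maps waves to waves. Finite propagation speed and unique continuation then confine its kernel to the graph of a map $\pi$, so $Q$ is a differential operator along $\pi$. Third, the zeros of its principal symbol propagate along geodesics, and asymmetry forces its order to be zero.

### 3.3 Passing to smooth systems

Thm. 9 asks for a fixed, finite regularity of the competitor, independent of $\ell$. This permits a compactness argument. Topologize the systems on $M$ by $C^3$ convergence of $(g,F)$, weak convergence of $\rho_0$ and uniform convergence of $y$.

**Proposition 10.** *The determined systems on $M$ form a countable intersection of open sets.*

Each of these open sets contains the systems of Thm. 9, and hence their close smooth approximations. Since $\ell$ is arbitrary, this gives Thm. 5 (App. F).

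## 4 Estimation from scalar snapshots

Draw independent times $T_i$ uniformly from an interval in $(0,\infty)$, and record $y(Z^{(i)}_{T_i})$ for independent individuals. Let $\widehat\nu_n$ be the empirical law of the first $n$ pairs of time and reading.

**Corollary 11 (Consistency).** *Let $\mathcal K$ be a compact class of minimal systems on finitely many manifolds. Suppose the true system belongs to $\mathcal K$ and is determined. Choose an element of $\mathcal K$ whose law of time and reading is closest to $\widehat\nu_n$ in $1$-Wasserstein distance. Almost surely, every limit point of these estimates is conjugate to the true system.*

With finitely many times, the sensor itself can be deformed.

**Proposition 12 (Finite designs).** *Let $m\ge2$ and consider a smooth reachable system. Suppose $\rho_{t_1},\dots,\rho_{t_K}$ are linearly independent on some regular level set of $y$. Then there are smooth sensors $y'$, arbitrarily close to $y$, that give the same $K$ histograms under the same dynamics and yield a nonconjugate system.*

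## 5 Discussion

Autonomy of the measured representation is not needed for identifiability. Generically it is enough that an autonomous diffusive state exists. The histograms of one scalar then determine that state and its dynamics, including the temporal correlations that destructive sampling never records.

The theorem has clear limits. The state space is compact and the noise is nondegenerate. Genericity is in the sense of Baire category, so a given system need not be covered. Stationary initial laws are excluded, and we do not treat constant isotropic noise together with an exact coordinate sensor. The proof uses very fine features of the histograms, and we expect recovery to be severely ill-conditioned. Statistical rates remain open, as does the question of whether every minimal system is determined.

# Appendix

App. A lists the external results used, and App. B extends the positioning. App. C proves the results of §2. Apps. D–F prove those of §3, and App. G those of §4.

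## A Hypothesis ledger

No claim depends on an unproved assumption. Besides textbook elliptic, hyperbolic and Riemannian theory, we use the following results.

**(F1) Parabolic theory.** For every system and $t>0$, $P_t$ has a continuous kernel that depends continuously, in supremum norm, on $(g,F)\in C^3$. The curve $t\mapsto\rho_t\in L^2$ is analytic on $(0,\infty)$. The operator $(1-L)^{-2}$ is bounded from $L^\infty$ to $C^2$. For each $r>0$ and each $j$, $\sup_x\Pr_x(d(x,Z_t)>r)=O(t^j)$ as $t\to0$.

**(F2) Smoothing.** For smooth $g,F$ and $0<t\le1$,
$$\|P_tu\|_{C^j}+\|P_t^*u\|_{C^j}\le C_jt^{-j/2}\|u\|_\infty .$$

**(F3) Spectral theory.** The generalized eigenfunctions of $L$, and those of $A$, span dense subspaces of $L^2$. The number of eigenvalues of modulus at most $r$, with algebraic multiplicity, is $\asymp r^{m/2}$ as $r\to\infty$. These are Keldysh's theorems, applied to relatively compact perturbations of $\Delta_g$ (Gohberg and Krein, 1969, §§V.10–11). The total multiplicity inside a circle that avoids the spectrum is locally constant in the coefficients, and the corresponding Riesz projection is analytic along affine families (Kato, 1966, §§IV.3, VII.1).

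**(F4) Unique continuation for waves** (Tataru, 1995). Let $B$ be $\Delta_g$ plus lower-order terms, with $g\in C^2$ and all coefficients bounded and independent of $\tau$. If a $C^2$ solution of $\partial_\tau^2w=Bw$ vanishes, near a point, on one side of a noncharacteristic $C^2$ hypersurface through that point, then it vanishes near the point.

## B Extended related work

**Partially observed populations.** Zeng et al. (2016) recover an initial law from output histograms when the dynamics are known and linear. Gu et al. (2025) infer latent trajectories under a dynamics prior, and Wang et al. (2026) fit lifted SDEs to projected snapshots. We know of no earlier theorem that identifies an unknown state space and generator from scalar one-time laws.

**Geometric inverse problems.** Combining finite propagation speed with unique continuation is the idea behind Belishev's boundary control method (Belishev and Kurylev, 1992). Helin et al. (2018) and Feizmohammadi and Krupchyk (2025) treat passive measurements, resolved pointwise on a known open set. Our data are integrals over unknown level sets. Arendt et al. (2012) show that an order isomorphism intertwining two heat semigroups comes from an isometry. Our intertwining operator is not known in advance to be positive, invertible or bounded.

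## C Proofs for Section 2

*Proof of Prop. 2.* Let $\Pi_\lambda$ be the Riesz projection onto $E_\lambda$. Let $u\in L^2$ and let $B$ be a bounded linear map on $L^2$ with values in a Banach space. The Laplace transform of $t\mapsto Be^{tA}u$ is the meromorphic function $B(z-A)^{-1}u$. Taking its polar part at $\lambda$ shows that

$$t\mapsto Be^{tA}u\quad\text{determines}\quad t\mapsto Be^{tA}\Pi_\lambda u. \tag{4}$$

In particular, the second curve vanishes if the first does.

Let $n_\lambda$ be the dimension of the span of the curve $t\mapsto Ye^{tA}\Pi_\lambda\rho_1$ and its time derivatives. By (4), it depends only on the observed flow. Put $R_\lambda=\operatorname{span}\{A^j\Pi_\lambda\rho_1:j\ge0\}\subset E_\lambda$. Then $n_\lambda$ is the rank on $R_\lambda$ of the map $O:u\mapsto(Ye^{tA}u)_{t>0}$. Hence $n_\lambda\le\dim E_\lambda$, with equality exactly when $R_\lambda=E_\lambda$ and $O$ is injective on $E_\lambda$.

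Reachability is equivalent to $R_\lambda=E_\lambda$ for all $\lambda$. Indeed, $\Pi_\lambda$ is bounded on $L^1$ and maps every $\rho_t$ into $R_\lambda$, which gives one direction. Conversely, a bounded function that annihilates every $\rho_t$ annihilates every $R_\lambda$ by (4). If $R_\lambda=E_\lambda$ for all $\lambda$, it vanishes by (F3).

Observability is equivalent to injectivity of $O$ on each $E_\lambda$. For the nontrivial direction, suppose $YP_t^*\nu=0$ for all $t$. By (4) and injectivity, $\Pi_\lambda P_s^*\nu=0$ for all $\lambda$ and $s>0$. Thus $P_s^*\nu$ annihilates the generalized eigenfunctions of $L$ and vanishes by (F3). Let $s\to0$.

The statement about dimension follows from the eigenvalue count in (F3). ∎

*Proof of Prop. 3.* We first show, in the spirit of Uhlenbeck (1976), that all eigenspaces of $L$ are one-dimensional for a residual set of drifts. By elliptic compactness, this property for the eigenvalues with $|\lambda|\le r$ is open. It remains to prove that it is dense.

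Shrink a given open set of drifts so that a fixed circle of radius greater than $r$ avoids the spectrum. Choose a drift that maximizes the number of distinct eigenvalues inside this circle. Near it, these eigenvalues do not split. In that neighborhood choose $F$ minimizing the sum of their geometric multiplicities. By upper semicontinuity, each geometric multiplicity is constant near $F$. Along any line $F+\epsilon X$, the eigenvalues and eigenspaces therefore vary differentiably.

Differentiate $L\phi=\lambda\phi$ and pair with a nonzero $\psi$ satisfying $A\psi=\lambda\psi$. This gives
$$\langle X\phi,\psi\rangle=\dot\lambda\,\langle\phi,\psi\rangle .$$
Suppose the eigenspace has dimension at least two. Then $\lambda\ne0$ by the maximum principle, and we can choose $\phi\ne0$ with $\langle\phi,\psi\rangle=0$. Since $X$ is arbitrary, $\psi\,d\phi=0$. On the nonempty open set $\{\psi\neq0\}$ we get $\lambda\phi=L\phi=0$. A solution of an elliptic equation with smooth coefficients that vanishes on an open set vanishes everywhere (Aronszajn, 1957), so $\phi=0$, a contradiction.

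For a drift in this residual set, $A$ has one Jordan block on each $E_\lambda$. Hence $R_\lambda=E_\lambda$ exactly when $\langle\phi_\lambda,\rho_0\rangle\ne0$, where $\phi_\lambda$ is the eigenfunction of $L$. These are countably many dense open conditions on $\rho_0$. So reachable pairs are dense.

Finally, reachability says that each member of a countable dense subset of $L^1$ is at distance less than $1/j$ from $\operatorname{span}\{\rho_t\}$, for every $j$. By (F1), these are countably many open conditions. ∎

## D Construction of sensors

This appendix proves Prop. 8. Let $x_0$ be the nondegenerate maximizer in its statement. It remains the unique nondegenerate maximizer under any $C^3$-small perturbation of $y_0$ whose $2$-jet vanishes at $x_0$.

### D.1 Asymmetry

Choose $r_0$ below the injectivity radius so that $\bar B(x_0,r_0)$ contains no critical point, except possibly $x_0$. For $i\ge1$ let $\Sigma_i$ be the sphere of radius $2^{-i}r_0$ about $x_0$, and surround these spheres by disjoint annuli.

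Make two changes inside the $i$-th annulus. First subtract a small smooth function that vanishes at one maximizer of $y_0|_{\Sigma_i}$ and is positive on the rest of $\Sigma_i$. The maximizer is now unique. Then compose with a diffeomorphism near the identity that preserves $\Sigma_i$. In this way the maximizer $z_i$ can be placed anywhere in some nonempty open subset of $\Sigma_i$, by a change smaller than $2^{-i}\epsilon$ in $C^{\ell+i}$.

Assign infinitely many indices to each degree $p$. Choose the corresponding points successively so that each reduces the space of homogeneous polynomials of degree $p$ vanishing at the vectors $\exp_{x_0}^{-1}z_i$ chosen so far, until that space is zero. This is possible because a nonzero polynomial cannot vanish on an open cone.

The resulting function is smooth, asymmetric and Morse–Bott, with the same critical set as $y_0$. Call it $y_0$ again.

### D.2 Resolution

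Rescale so that $|\nabla y_0|\le\frac12$. Let $\mathcal C$ be the critical set, and put
$$E=\mathcal C\cup\{x_0,z_1,z_2,\dots\},\qquad V=y_0(E).$$
The $\eta$-neighborhood of $V$ has length $O(\eta\log(1/\eta))$. Fix
$$k=\ell+m+2,\qquad\kappa=24k,\qquad\delta_j=2^{-j},\qquad\epsilon_j=\delta_j^\kappa .$$
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one near zero and supported in $(-1,1)$.

**The bumps.** Take $J$ large and put $y_j=y_0$ for $j\le J$. For each *level* $j\ge J$ we choose a finite set $\mathcal P_j\subset M$ and put

$$y_{j+1}=y_j-\sum_{a\in\mathcal P_j}\eta_a,\qquad \eta_a(x)=\epsilon_j^k\,\chi\big(d(x,a)/\epsilon_j\big).$$

We maintain that $y_j=y_0$ near $E$ and $\|y_j-y_0\|_{C^{k-1}}\le C\epsilon_J$. With the Morse–Bott property, this gives

$$c\,d(\cdot,\mathcal C)\le|\nabla y_j|\le1 . \tag{5}$$

Every small ball of radius $\delta/2$ contains a point at distance $\gtrsim\delta$ from $\mathcal C$. By (5) and the uniform Hessian bound, the image under $y_j$ of a ball of radius $\delta$ contains an interval of length $\gtrsim\delta^2$.

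Cover $M$ by $O(\delta_j^{-m})$ balls of radius $\delta_j$. Choose a point $a$ in each, one after another, so that $s_a=y_j(a)$ and $I_a=[s_a-4\epsilon_j,s_a+4\epsilon_j]$ satisfy:

- $\operatorname{dist}(s_a,V)\ge\delta_j^3$;
- $I_a$ misses every previously chosen interval of level at least $j/2$.

This is possible because the forbidden values have total length
$$O\Big(j\delta_j^3+\sum_{i\ge j/2}\delta_i^{\kappa-m}\Big)=o(\delta_j^2).$$

On $\operatorname{supp}\eta_a$ we have $|y_j-s_a|\le\epsilon_j$. So the bumps of level $j$ have disjoint supports, which avoid $E$, and $\|y_{j+1}-y_j\|_{C^i}\le C_i\epsilon_j^{k-i}$ for every $i$. This closes the induction.

The limit $y$ lies in $C^{k-1}$ and is $O(\epsilon_J)$-close to $y_0$. It satisfies $y\le y_0$, with equal $2$-jets on $E$, so it is still asymmetric. We record two further properties. On $\operatorname{supp}\eta_a$, with $a$ of level $j$, we have $|y-s_a|\le2\epsilon_j$. The intervals of distinct bumps are disjoint whenever their levels differ by a factor of at most two.

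**Isolating one bump.** Fix $a\in\mathcal P_j$, and write $\epsilon=\epsilon_j$, $\delta=\delta_j$ and $\tilde y=y_{\lceil j/2\rceil}$. Put $R=8k$. Choose $\Psi\in C_c^\infty(-3,3)$ with $\Psi^{(R)}(s)=-s$ on $[-2,2]$, and let $\varphi(s)=\Psi^{(R)}((s-s_a)/\epsilon)$. We claim that, uniformly on $M$,

$$\varphi(y)=\varphi(\tilde y)+\eta_a/\epsilon+O(\epsilon^{2k-1}). \tag{6}$$

Suppose first that no bump other than $\eta_a$ with level in $[j/2,2j]$ is nonzero at $x$. Then $y=\tilde y-\eta_a+O(\epsilon^{2k})$ at $x$. If $\eta_a(x)\ne0$, then $\tilde y(x)=y_j(x)$, so both $\tilde y(x)$ and $\tilde y(x)-\eta_a(x)$ lie where $\varphi$ has constant slope $-1/\epsilon$. This gives (6).

Otherwise let $\eta_{a'}$ be the other such bump of lowest level $j'$. Then $|y(x)-s_{a'}|\le2\epsilon_{j'}$. Thus $y(x)\notin I_a$ and $\eta_a(x)=0$. Also $|\tilde y(x)-y(x)|\le2\epsilon_{j'}^k$, so $\tilde y(x)\in I_{a'}$. All three explicit terms in (6) vanish, and the claim follows.

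**Removing the background.** Where $|\tilde y-s_a|\le3\epsilon$, the distance to $\mathcal C$ is at least $\delta^3/2$, so $|\nabla\tilde y|\gtrsim\delta^3$. Also $\|\tilde y\|_{C^{i+1}}\le C_i\epsilon^{-i/2}$. On this set the field $X=\nabla\tilde y/|\nabla\tilde y|^2$ therefore satisfies
$$|\nabla^iX|\le C_i\,\delta^{-3}(\delta^{-3}\epsilon^{-1/2})^i .$$
Since $X\tilde y=1$, we have $\varphi(\tilde y)=\epsilon^RX^R[\Psi((\tilde y-s_a)/\epsilon)]$. Integrating by parts $R$ times and using $\delta^{-6}\le\epsilon^{-1/4}$ gives

$$|\langle\varphi(\tilde y),u\rangle|\le C(\epsilon^{1/2}\delta^{-6})^R\|u\|_{C^R}\le C\epsilon^{2k}\|u\|_{C^R}.$$

Now pair (6) with $u$. The function $\eta_a/\epsilon$ is nonnegative, is supported in $B(a,\epsilon)$ and has integral $\asymp\epsilon^{k+m-1}$. Since $k\ge m+1$,

$$|u(a)|\le C\epsilon^{-k-m}|Yu|(I_a)+C\epsilon\|u\|_{C^R}.$$

Every $x$ is within $2\delta_j$ of some $a\in\mathcal P_j$, and then $I_a\subset[y(x)-3\delta_j,y(x)+3\delta_j]$. This proves (3) with $\beta=\kappa(k+m)$.

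### D.3 The diffeomorphism

We use Moser's argument. Put $y^t=y_0+t(y-y_0)$ and
$$X_t=-(y-y_0)\,\frac{\nabla y^t}{|\nabla y^t|^2},$$
extended by zero on $\mathcal C$. On the bumps of level $j$, $|\nabla y^t|\gtrsim\delta_j^3$. Their contribution to $X_t$ thus has $C^{k-2}$ norm at most $C\epsilon_j^2\delta_j^{-3k}\le C\epsilon_j$. So the flow $\Phi_t$ of $X_t$ is $C^\ell$-close to the identity. Since $\frac{d}{dt}(y^t\circ\Phi_t)=0$, we get $y\circ\Phi_1=y_0$.

When $x_0$ maximizes $|\nabla y_0|^2$, the change made in D.1 is supported in a ball of regular points. The same formula realizes it by a smooth diffeomorphism near the identity. Composing the two proves Prop. 8. ∎

## E Rigidity for resolving sensors

This appendix proves Thm. 9. Primed objects belong to a reachable system with the same observed flow.

### E.1 The intertwining operator

**Lemma 13.** *There are an integer $n$ and a continuous linear map $Q:C^\infty(M)\to C^2(M')$ with $\|Qf\|_\infty\le C\|f\|_{C^{2n}}$ and*

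$$\langle Qf,\rho_t'\rangle=\langle f,\rho_t\rangle\qquad(t>0). \tag{7}$$

*It satisfies $Q1=1$, $QP_t=P_t'Q$ and $QL=L'Q$. For continuous $\varphi$ and $t>0$,*

$$QP_t(\varphi\circ y)=P_t'(\varphi\circ y'). \tag{8}$$

*The support $S\subset M\times M'$ of its Schwartz kernel lies in $\{(x,x'):y(x)=y'(x')\}$.*

*Proof.* Take finite sums $u=\sum c_i\rho_{t_i}$ and $u'=\sum c_i\rho'_{t_i}$ with $t_i>0$, and put $u_t=P_t^*u$. Equality of the flows gives $Yu_t=Y'P_t'^*u'$. This measure has total variation at most $\|u'\|_1$. By (3) and (F2), for $t\le\frac12$,

$$\|u_{2t}\|_\infty\le C\delta^{-\beta}\|u'\|_1+C\delta\,t^{-R/2}\|u_t\|_\infty .$$

Put $N=\beta R/2$ and $\Theta=\sup_{0<t\le1}t^N\|u_t\|_\infty$, which is finite because $u$ is bounded. Choosing $\delta=ct^{R/2}$ gives $\Theta\le C_c\|u'\|_1+2^NCc\,\Theta$. For small $c$ the last term is absorbed. Using (F2) again,

$$\|u_t\|_{C^j}\le C_j\,t^{-N-j/2}\|u'\|_1\qquad(0<t\le1). \tag{9}$$

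Take an integer $n>N$. Taylor's formula at $t=1$ reads

$$\langle f,u\rangle=\sum_{j<n}\frac{(-1)^j}{j!}\langle L^jf,u_1\rangle+\frac{(-1)^n}{(n-1)!}\int_0^1t^{n-1}\langle L^nf,u_t\rangle\,dt .$$

Hence $|\langle f,u\rangle|\le C\|f\|_{C^{2n}}\|u'\|_1$. So $u'\mapsto\langle f,u\rangle$ is a well-defined bounded functional on a dense subspace of $L^1(M')$. It is represented by a unique $Qf\in L^\infty(M')$, which satisfies (7).

Two bounded functions on $M'$ agree if they have the same pairing with every $\rho_s'$. This gives $Q1=1$, $QP_t=P'_tQ$, identity (8), and $Q(1-L)^{-1}=(1-L')^{-1}Q$. Therefore $Qf=(1-L')^{-2}Q(1-L)^2f$. By (F1), $Q$ is continuous into $C^2(M')$, and $QL=L'Q$.

For the support statement, use (9) to extend $u'\mapsto u_t$ to all $u'\in L^1(M')$. The extension satisfies (9) and
$$Yu_t=Y'P_t'^*u',\qquad\langle f,u_t\rangle=\langle P_t'Qf,u'\rangle .$$
Suppose $y(\operatorname{supp}f)$ and $y'(\operatorname{supp}u')$ are disjoint. By (F1), the mass of $|Yu_t|$ on a fixed neighborhood of $y(\operatorname{supp}f)$ is $O(t^j)$ for every $j$. Apply (3) with $\delta=t^{N+R/2+1}$. It shows that $u_t\to0$ uniformly on $\operatorname{supp}f$. Hence $\langle Qf,u'\rangle=0$. ∎

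### E.2 The kernel is supported on a graph

We recall the usual global form of (F4).

**Lemma 14.** *Let $B$ be the operator $L$ or $A$ of any system. If a $C^2$ solution of $\partial_\tau^2w=Bw$ vanishes near $(-T,T)\times\{x\}$, it vanishes on $\{(\tau,z):|\tau|+d(x,z)<T\}$.*

*Proof.* First let $T$ be below the injectivity radius. Fix $0<\epsilon<T_1<T$ and consider the compact sets
$$\big\{(\tau,z):d(x,z)\le\theta\big(T_1-\sqrt{\tau^2+\epsilon^2}\big)\big\},\qquad0<\theta<1 .$$
For small $\theta$ they miss $\operatorname{supp}w$. A first contact as $\theta$ grows would occur at a boundary point with $z\ne x$. There the boundary is $C^2$ and noncharacteristic, contradicting (F4). Let $\theta\to1$, $\epsilon\to0$ and $T_1\to T$. For general $T$, translate this statement in time and iterate it along a minimizing geodesic. ∎

**Lemma 15.** *There is a map $\pi:M'\to M$ such that $S=\{(\pi(x'),x'):x'\in M'\}$ and*

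$$\pi\big(\bar B'(x',r)\big)=\bar B\big(\pi(x'),r\big)\quad\text{for all }x',r. \tag{10}$$

*Proof.* Let $(x,x')\in S$. We first prove two matching properties:

(i) For each $z'\in M'$ there is $z$ with $(z,z')\in S$ and $d(x,z)\le d'(x',z')$.

(ii) For each $z\in M$ there is $z'$ with $(z,z')\in S$ and $d'(x',z')\le d(x,z)$.

Let $U_\tau f$ solve $\partial_\tau^2w=Lw$ with $w(0)=f$ and $\partial_\tau w(0)=0$. Then $QU_\tau f$ is a $C^2$ solution of the corresponding problem for $L'$, with initial value $Qf$. Both equations propagate at speed at most one.

Suppose (i) fails, and put $r=d'(x',z')$. Since $S$ is compact, $B(x,r+3\epsilon)\times B'(z',\epsilon)$ misses $S$ for some $\epsilon>0$. Let $f\in C_c^\infty(B(x,\epsilon))$. For $|\tau|<r+2\epsilon$, $U_\tau f$ is supported in $B(x,r+3\epsilon)$, so $QU_\tau f$ vanishes on $B'(z',\epsilon)$. Lemma 14 gives $Qf=0$ on $B'(x',\epsilon)$. This contradicts $(x,x')\in S$.

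Suppose (ii) fails, and put $r=d(x,z)$. Then $B(z,\epsilon)\times B'(x',r+3\epsilon)$ misses $S$ for some $\epsilon>0$. Fix $a'\in B'(x',\epsilon)$ and define distributions on $M$ by $K_\tau(f)=(QU_\tau f)(a')$. They solve $\partial_\tau^2K=AK$. If $f$ is supported in $B(z,\epsilon)$, then $Qf$ vanishes on $B'(x',r+3\epsilon)$. By finite speed on $M'$, $K_\tau$ therefore vanishes on $B(z,\epsilon)$ for $|\tau|<r+2\epsilon$.

Mollifying $K$ in $\tau$ produces smooth solutions, by elliptic regularity and the identity $A^jK=\partial_\tau^{2j}K$. Apply Lemma 14 and remove the mollification. We get $K_0=0$ on $B(x,\epsilon)$. Since $a'$ was arbitrary, this again contradicts $(x,x')\in S$.

Write $x\sim\tilde x$ if $(x,x')$ and $(\tilde x,x')$ lie in $S$ for some $x'$. Related points have the same value of $y$. By (ii) followed by (i),

$$x\sim\tilde x,\ z\in M\quad\Longrightarrow\quad\text{there is }\tilde z\sim z\text{ with }d(\tilde x,\tilde z)\le d(x,z). \tag{11}$$

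By symmetry, $y$ has the same maximum on $\bar B(x,r)$ as on $\bar B(\tilde x,r)$. Differentiating at $r=0$ gives $|\nabla y(x)|=|\nabla y(\tilde x)|$.

Call a point *solitary* if it is related to no other point. We have shown that $x_0$ is solitary. By (11), related points are equidistant from every solitary point. The uniqueness of $z_i$ on its sphere now shows that each $z_i$ is solitary.

No nonzero linear form vanishes at all the $v_i$, so $m$ of them are independent. The distances to the corresponding $z_i$ form coordinates on a small ball $B_0$ centered at $x_0$. A point related to a point of $B_0$ lies in $B_0$ and has the same coordinates. So every point of $B_0$ is solitary.

Finally let $x\sim\tilde x$ with $x\notin B_0$. Choose $z\in B_0\setminus\{x_0\}$ on a minimizing geodesic from $x_0$ to $x$. The points $x,\tilde x$ have equal distances to $x_0$ and equal distances to $z$. Thus the segment from $x_0$ to $z$ also begins a minimizing geodesic to $\tilde x$, of the same total length. Geodesics do not branch, so $\tilde x=x$.

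Each $x'$ therefore has at most one partner in $S$. It has at least one because $Q1=1$. This defines $\pi$, and (i) and (ii) give (10). ∎

### E.3 The operator has order zero

**Regularity of $\pi$.** We follow the idea of Berestovskii and Guijarro (2000). Let $\phi$ be smooth on an open subset of $M$, with $|\nabla\phi|=1$, and put $\phi'=\phi\circ\pi$. Near any given point,
$$\phi=c_-+d(\cdot,\Sigma_-)=c_+-d(\cdot,\Sigma_+),$$
where $\Sigma_\pm$ are compact pieces of nearby level sets on either side. By (10), $d(\pi(x'),\Sigma_\pm)=d'(x',\pi^{-1}\Sigma_\pm)$. The distance to a closed set is locally semiconcave away from that set. So $\phi'$ is both semiconcave and semiconvex, hence locally $C^{1,1}$, and $|\nabla\phi'|=1$.

Such functions $\phi$ provide charts, so $\pi\in C^{1,1}$. Moreover, $\pi$ maps gradient lines of $\phi'$ to gradient lines of $\phi$, because the image is a $1$-Lipschitz curve along which $\phi$ grows at unit rate.

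**The symbol.** The distribution $f\mapsto Qf(x')$ has order at most $2n$ and is supported at $\pi(x')$. In a chart,

$$Qf(x')=\sum_{|\alpha|\le p}a_\alpha(x')\,\partial^\alpha f(\pi(x')).$$

Applying $Q$ to monomials and inducting on $|\alpha|$ shows that $a_\alpha\in C^{1,1}$. Take $p$ as small as possible on all of $M'$. The principal symbol $\sigma(x',\xi)=\sum_{|\alpha|=p}a_\alpha(x')\xi^\alpha$ is then not identically zero. Identify vectors with covectors and put

$$\mathcal N_x=\{\xi\in T_xM:\sigma(x',\xi)=0\text{ for all }x'\in\pi^{-1}(x)\}.$$

Suppose $p\ge1$. We show that $\mathcal N_x=T_xM$ for every $x$, which is a contradiction.

**Step 1: $\nabla y(x)\in\mathcal N_x$.** Put $\xi=\nabla y(x)$ and
$$f_t=P_t\big(e^{i(y-y(x))/\sqrt t}\big).$$
By (8), $|Qf_t|\le1$. Start the diffusion at $\exp_x(\sqrt t\,v)$. In normal coordinates at $x$, $Z_t/\sqrt t$ converges in law to a Gaussian with mean $v$ and covariance $2I$. Since $y\in C^1$,
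$$f_t\big(\exp_x(\sqrt t\,v)\big)\longrightarrow e^{i\xi\cdot v-|\xi|^2}.$$
By (F2), all derivatives in $v$ are locally bounded uniformly in $t$, so they converge too. For $x'\in\pi^{-1}(x)$ we obtain
$$0=\lim_{t\to0}t^{p/2}Qf_t(x')=i^pe^{-|\xi|^2}\sigma(x',\xi).$$

**Step 2: $\mathcal N$ is invariant under the geodesic flow.** Take $\phi$ as above and put $a(x')=\sigma(x',\nabla\phi(\pi(x')))$. For smooth $f$, the function $e^{-\lambda\phi'}Q(fe^{\lambda\phi})$ is a polynomial in $\lambda$ of degree at most $p$ with $C^{1,1}$ coefficients. Its coefficient of $\lambda^p$ is $(f\circ\pi)a$. Since $QL=L'Q$ and $|\nabla\phi|=1$,
$$(L'-\lambda^2)\,Qe^{\lambda\phi}=\lambda\,Q\big((L\phi)e^{\lambda\phi}\big).$$
Use $|\nabla\phi'|=1$ and compare the coefficients of $\lambda^{p+1}$. Almost everywhere,
$$2\nabla\phi'\cdot\nabla a=\big((L\phi)\circ\pi-L'\phi'\big)\,a .$$
The coefficient on the right is locally bounded. By continuity, $|\nabla\phi'\cdot\nabla a|\le C|a|$ holds at every point, locally. Grönwall's inequality shows that if $a$ vanishes at one point of a gradient line of $\phi'$, it vanishes along that line.

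Every short geodesic segment in $M$ is a gradient line of some such $\phi$. It lifts to a gradient line of $\phi'$ from any point over either endpoint. This proves the invariance.

**Step 3: conclusion.** By asymmetry, choose finitely many $v_i$ at which no nonzero homogeneous polynomial of degree $p$ vanishes simultaneously. This property survives small changes of the vectors.

For $x$ near $x_0$, let $\exp_xw_i$ maximize $y$ on the sphere of radius $|v_i|$ about $x$, with $|w_i|=|v_i|$. Uniqueness of $z_i$ implies $w_i\to v_i$ as $x\to x_0$. At $\exp_xw_i$, the gradient of $y$ is nonzero and normal to the sphere, hence tangent to the radial geodesic. Steps 1 and 2 give $w_i\in\mathcal N_x$. Therefore $\mathcal N_x=T_xM$ for all $x$ in some open set $G$.

For any other $x$, Step 2 shows that $\mathcal N_x$ contains the nonempty open set $\exp_x^{-1}(G)$. A polynomial vanishing there is zero. Thus $\sigma\equiv0$, which is the desired contradiction.

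*Proof of Thm. 9.* We have shown that $p=0$. Since $Q1=1$, this means $Qf=f\circ\pi$. Lemma 13 now says that $\pi$ intertwines the semigroups, that $y'=y\circ\pi$, and that $\pi_\#\rho'_t=\rho_t$. Letting $t\to0$ shows that $\pi$ is a factor map. It is onto by (10).

If the second system is observable, $\pi$ is injective, because two points of one fiber produce the same observed flow. By (10), $\pi$ is then an isometry.

Finally, the first system is observable. If $YP_t^*\nu=0$, apply (3) to $P_t^*\nu$ and let $\delta\to0$ to get $P_t^*\nu=0$. Then let $t\to0$. So the first system is minimal, and it is determined. ∎

## F Genericity

*Proof of Prop. 10.* Reachability is a countable intersection of open conditions, as in the proof of Prop. 3. By Hahn–Banach, observability says that the functions $P_t(\varphi\circ y)$ span a dense subspace of $C(M)$. It is therefore a condition of the same type.

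There are countably many closed smooth manifolds up to diffeomorphism. By Arzelà–Ascoli, the systems on each form a countable union of compact metrizable sets. Fix one such compact set $\mathcal K$. Among pairs consisting of a system on $M$ and a system in $\mathcal K$, define:

- $\mathcal I$, the pairs with the same observed flow and the same eigenvalues with algebraic multiplicity;
- $\mathcal J$, the conjugate pairs.

The set $\mathcal I$ is closed by (F1) and (F3). The set $\mathcal J$ is also closed. Along a convergent sequence of pairs, the conjugating isometries have a uniformly convergent subsequence, and its limit is a conjugacy by (F1).

So $\mathcal I\setminus\mathcal J$ is a countable union of closed sets. Since $\mathcal K$ is compact, the same holds for its projection $\mathcal B_{\mathcal K}$ to the systems on $M$.

By Prop. 2, a system sharing the flow of a minimal system is itself minimal exactly when their spectra agree with multiplicity. Hence the determined systems are precisely the minimal systems outside the countable union of the sets $\mathcal B_{\mathcal K}$. ∎

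*Proof of Thm. 5.* Write the set of determined systems as $\bigcap_i\mathcal O_i$ with each $\mathcal O_i$ open. Its restriction to either parameter space in the theorem is open in the $C^\infty$ topology. We show that each restriction is dense. It suffices to approximate a given smooth parameter in $C^{\ell-1}$ for arbitrary $\ell\ge6$.

(b) Approximate the given sensor by a Morse function with a unique maximizer. Prop. 8 gives a resolving, asymmetric sensor $y$ nearby in $C^\ell$. By Thm. 9, the resulting system lies in $\mathcal O_i$. So does the system obtained by replacing $y$ with any sufficiently $C^\ell$-close smooth function.

(a) Choose a maximizer $x_0$ of $|\nabla y|^2$. Multiply $g^{-1}$ by $1-\epsilon\omega$, where $\omega\ge0$ is smooth and vanishes only at $x_0$, with nondegenerate Hessian there. Now $x_0$ is the unique maximizer and is nondegenerate. By Prop. 3, perturb $(F,\rho_0)$ to make the dynamics reachable.

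Prop. 8 gives a diffeomorphism $\Phi$, $C^\ell$-close to the identity, such that $y\circ\Phi^{-1}$ is resolving and asymmetric. By Thm. 9, the system with this sensor is determined. So is its pullback by $\Phi$, which has sensor $y$ and parameters $(\Phi^*g,\Phi^*F,\Phi^*\rho_0)$. These parameters are $C^{\ell-1}$-close to the original ones. Their sufficiently close smooth approximations lie in $\mathcal O_i$. ∎

## G Proofs for Section 4

*Proof of Cor. 11.* By (F1), the joint law of time and reading depends continuously on the system. Almost surely, $\widehat\nu_n$ converges to the true law in Wasserstein distance. The fitted law is at least as close to $\widehat\nu_n$ as the true law is, so it has the same limit. Every limit point in $\mathcal K$ therefore has the true observed flow on the sampling interval, and for all $t>0$ by analyticity. It is minimal, hence conjugate to the true system. ∎

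*Proof of Prop. 12.* Let $\Sigma=\{y=s_0\}$ be the level set. Use coordinates $(s,z)$ near it, with $y=s$ and $z\in\Sigma$, and write $\rho_{t_i}=p_i(s,z)\,ds\,dz$. Choose $\psi_1,\dots,\psi_K\in C^\infty(\Sigma)$ such that the matrix $\int_\Sigma p_i(s_0,z)\psi_j(z)\,dz$ is invertible. Since $m\ge2$, there is a smooth $\psi_0$ outside their span.

Put $H=a\psi_0+\sum_jb_j\psi_j$. The implicit function theorem gives smooth $b_j(s,a)$ near $(s_0,0)$, with $b_j(s,0)=0$, such that

$$\int_\Sigma\int_s^{s+H(z)}p_i(r,z)\,dr\,dz=0,\qquad i=1,\dots,K.$$

Let $a=a(s)$ be small, smooth, not identically zero and supported near $s_0$. Define $y'(s+H(s,z),z)=s$, and put $y'=y$ elsewhere. Corresponding sublevel sets of $y$ and $y'$ have equal mass under every $\rho_{t_i}$, so the $K$ histograms agree.

A conjugacy $\pi$ between the two systems would preserve every $\rho_t$. Reachability would then give $f\circ\pi=f$ for all continuous $f$, so $\pi$ would be the identity. This is impossible because $y'\neq y$. ∎
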